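# The Limits of Tuning in Regression via a Difference of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of the difference of convex (DC) regression method of Siahkamari, Gangrade, Kulis and Saligrama under the best possible tuning. In every dimension $d\ge5$ it has exact order $n^{-2/d}$. This improves on their guarantee of $n^{-2/(d+4)}\log n$, but is polynomially worse than the rate $n^{-4/(d+4)}$ attainable over the same class. The lower bound holds for all regularisation weights at once, even when the target is a fixed smooth function of one coordinate. For uniform covariates we prove a second lower bound, of order $n^{-12/(5d)}$ up to logarithms, on the in-sample error at every weight. It exceeds the minimax rate when $d\ge7$.

## 1 Introduction

Suppose we observe $y_i=f(X_i)+\xi_i$ for $i\in[n]$, with $X_i$ drawn i.i.d. from a design $P$ on $\Omega=[-1,1]^d$. The noise is i.i.d., independent of the covariates, and has a fixed, centred, non-degenerate law on $[-1,1]$. The error of an estimate $\hat f$ is $\|\hat f-f\|_P^2=\int(\hat f-f)^2dP$. Its in-sample error $\|\hat f-f\|_n^2$ uses the empirical measure $P_n$ instead.

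Siahkamari et al. (2020) estimate $f$ by a difference of two max-affine functions. They compute it with a quadratic program that penalises the slopes with a weight $\lambda$. For $f$ of bounded DC seminorm, they bound the error by $O(n^{-2/(d+4)}\log n)$, and compare this with the Lipschitz minimax rate $n^{-2/(d+2)}$.

That benchmark is too generous, because the hard Lipschitz instances do not have uniformly bounded seminorm. Over a seminorm ball, the rate $n^{-4/(d+4)}$ is attainable (§2.2). The authors also report that their theoretical weight over-smooths, and they cross-validate it in practice. How far can tuning take the method?

We give two answers, for $d\ge5$.

1. **Over all designs, the best rate is exactly $n^{-2/d}$.** A fixed weight attains it (Proposition 2). No rule for choosing the weight does better, even a rule that knows $f$ (Theorem 1).
2. **For $d\ge7$, the method is suboptimal even for uniform covariates.** A single thin ridge forces in-sample error $n^{-12/(5d)}$, up to logarithms, at every weight. The same bound holds out of sample, except possibly at weights so small that the in-sample error is of constant order (Theorem 2).

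The difficulty is that a small weight allows slopes polynomially larger than those of $f$. The truth then lies deep inside the set being searched, and representing it uses a vanishing fraction of the slope budget. Both proofs show that this fraction is better spent on fitting noise. To do so, we average many hypothetical accurate fits and improve the average.

### 1.1 Connections to Existing Results

**Suboptimality of least squares** over large classes goes back to Birgé and Massart (1993). For convex regression with $d\ge5$, Kur et al. (2024) proved a lower bound of $n^{-2/d}$ up to logarithms, and Wang (2026) removed the logarithms. These results concern a fixed constraint set, and the hard convex targets lie on its boundary. Wang also treats Lipschitz regression with a small constant slack in the constraint. None of these bounds covers a radius that grows with $n$ or is chosen from the data.

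**Local modification and averaging.** Cheng and Zhang (2026) study convex least squares at strongly convex targets. They improve a fit near a face of the cube by taking its maximum with tangents of an anisotropic quadratic, and Lemma 8 uses a modification of the same kind. They also average translated fits, to prove upper bounds. We average across different targets and designs to prove lower bounds. Lemma 4 combines covering with concentration, as do the variance bounds of Kur, Putterman and Rakhlin (2023). Our slope bounds are related to the overfitting bound of Kur and Rakhlin (2021).

**Lower bounds for every weight** are known in sparse linear regression (Zhang, Wainwright and Jordan, 2017; Pathak and Ma, 2024). They use specially constructed designs and coordinate-separable penalties.

**Upper bounds** of order $n^{-2/d}$, up to logarithms, are known for convex regression with constrained slopes (Balázs et al., 2015). Blanchet et al. (2019) give a counterpart for penalised slopes. Proposition 2 is a routine adaptation, and our contribution is the lower bounds.

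## 2 A brief introduction to DC regression

Throughout, $d\ge5$, $n$ is large, and
$$\epsilon=n^{-2/d},\qquad \nu(g)=\frac1n\sum_i\xi_i\,g(X_i).$$
Constants $c,C>0$ depend only on $d$ and the noise law unless stated otherwise. "Whp" means with probability tending to one, uniformly over the designs considered. We write $x=(x_1,x')$ and use $|\cdot|$ for the Euclidean norm. Lipschitz constants of functions of $x$ refer to $\|\cdot\|_\infty$.

The DC seminorm $\|f\|$ is the infimum, over convex $\phi_1,\phi_2$ with $f=\phi_1-\phi_2$, of the supremum of $\|a\|_1+\|b\|_1$ over subgradients $a,b$ of $\phi_1,\phi_2$ at a common point. By compactness, if $\|f\|\le1$ then $f$ is a difference of convex $1$-Lipschitz functions.

For $\lambda>0$, the method minimises $\frac1n\sum_i(\hat y_i-y_i)^2+\lambda L$ subject to
$$\begin{aligned}\hat y_i-\hat y_j+z_i-z_j&\ge\langle a_j,X_i-X_j\rangle,\\ z_i-z_j&\ge\langle b_j,X_i-X_j\rangle,\\ \|a_i\|_1+\|b_i\|_1&\le L\end{aligned}\tag{1}$$
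for all $i,j$. From any minimiser, define
$$\begin{aligned}\phi_1(x)&=\max_i\ \hat y_i+z_i+\langle a_i,x-X_i\rangle,\\ \phi_2(x)&=\max_i\ z_i+\langle b_i,x-X_i\rangle,\\ \Phi(x)&=\max_i\ \hat y_i+2z_i+\langle a_i+b_i,x-X_i\rangle.\end{aligned}$$
We call $\hat f=\phi_1-\phi_2$ a *fit*. All three functions are convex and $L$-Lipschitz. The auxiliary function $\Phi$ equals $\phi_1+\phi_2$ on the sample. By shifting the $z_i$, we assume $\phi_2(0)=0$.

### 2.1 Optimality and concentration

Call $(h,L')$ *feasible* if $\hat y_i=h(X_i)$ and $L=L'$ can be completed to a solution of (1). For instance, a difference of convex $\Lambda$-Lipschitz functions is feasible with $L'=2\Lambda$. Feasible pairs form a convex cone, so optimality gives
$$2\langle y-\hat f,h\rangle_n\le\lambda L'\quad\text{for all feasible }(h,L'),\text{ with equality at }(\hat f,L).\tag{2}$$
Comparison with the zero function gives
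$$\|y-\hat f\|_n^2+\lambda L\le\|y\|_n^2.\tag{3}$$

Bronshtein (1976) showed that the convex $1$-Lipschitz functions on $\Omega$ bounded by a constant have sup-norm $s$-nets of log-cardinality at most $Cs^{-d/2}$. We use two consequences, proved in Appx. A.

**Lemma 1.** *Fix $k\le n$ points $X_i\in\Omega$ and $1$-Lipschitz maps $T_i:\mathbb R\to\mathbb R$ with $T_i(0)=0$. With probability at least $1-n^{-3}$, every convex $\Lambda$-Lipschitz $u$ with $|u|\le b$ satisfies*
$$\Big|\sum_{i\le k}\xi_iT_i(u(X_i))\Big|\le C\Lambda k^{1-2/d}+Cb\sqrt{k\log n}.$$

**Lemma 2.** *Fix $\tau\in(0,1]$. Whp, for all $\Lambda$, every difference $g$ of convex $\Lambda$-Lipschitz functions satisfies*
$$\|g\|_P\le C(\|g\|_n+\Lambda\epsilon),\qquad \|g\|_n\le C_\tau\|g\|_P+\tau\Lambda\epsilon.$$

The next statement says that an accurate fit nearly maximises the correlation with the noise among functions with the same slope budget.

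**Proposition 1.** *There is a constant $C_0$ such that whp every feasible pair satisfies*
$$2\nu(h)\le C_0\epsilon L'+2\epsilon\|h\|_n.\tag{4}$$
*On this event, take any target and any fit, and put $e=\|\hat f-f\|_n$ and $\bar\lambda=\min(\lambda,C_0\epsilon)$. Then*
$$2\nu(\hat f)\ge\bar\lambda L-2e\|\hat f\|_n,\tag{5}$$
$$2\nu(h)\le\bar\lambda L'+2(e+\epsilon)\|h\|_n\quad\text{for all feasible }(h,L').\tag{6}$$

*Proof.* Extend $h$ from the sample as a difference of $L'$-Lipschitz max-affine functions. Lemma 1 and homogeneity give $|\nu(h-h(0))|\le C\epsilon L'$. Also $|h(0)|\le\|h\|_n+2L'$, and $|\nu(1)|\le\epsilon$ whp. This proves (4). Substituting $y=f+\xi$ in (2) and applying Cauchy–Schwarz gives (5), and gives (6) when $\bar\lambda=\lambda$. Otherwise (6) follows from (4). ∎

### 2.2 Attainable rates

**Proposition 2.** *For any design, if $\|f\|\le1$ and $\lambda=2C_0\epsilon$, then whp every fit has $\|\hat f-f\|_P^2\le Cn^{-2/d}$.*

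*Proof.* The pairs $(f,2)$ and $(\hat f-f,L+2)$ are feasible. Comparing with the first and applying (4) to the second,
$$e^2+\lambda L\le2\nu(\hat f-f)+2\lambda\le C_0\epsilon(L+2)+2\epsilon e+2\lambda.$$
Hence $e^2\le C\epsilon$ and $L\le C$. Now apply Lemma 2. ∎

For comparison, least squares over a sup-norm $s$-net of $\{f:\|f\|\le1,\ |f|\le1\}$ has expected error $O(s^2+s^{-d/2}/n)$. This follows from the oracle inequality for finite classes (Györfi et al., 2002, Theorem 7.1). The minimax risk is therefore $O(n^{-4/(d+4)})$, uniformly over designs.

## 3 Analysis for Worst-Case Designs

**Theorem 1.** *There is a $C^\infty$ function $f$ of $x_1$ alone, with $\|f\|\le1$ and $|f|\le1$, that has the following property. For each large $n$ there is a design $P$ under which, whp, every fit at every $\lambda>0$ satisfies*
$$\|\hat f-f\|_P^2\ge c\,n^{-2/d}.$$

### 3.1 The construction

We choose small constants $\rho,\kappa,\eta$ in that order, with $1/\rho$ an integer. In the rest of this section, $c$ and $C$ do not depend on them.

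Let $F$ be smooth and $1$-periodic, with range $[-1,1]$, and zero on $[-1/8,1/8]$. Put
$$f(x)=\beta F(x_1/\rho),\qquad\beta=\theta\rho^2,\qquad\delta=\beta/28.$$
Adding and subtracting a multiple of $x_1^2$ shows that $\|f\|\le1$ for a small absolute constant $\theta\le1$. The target vanishes on the *slabs* $|x_1-j\rho|\le\rho/8$, $j\in\mathbb Z$.

Let $\Gamma=\Omega\cap(\ell\sqrt\rho\,\mathbb Z\times\ell\mathbb Z^{d-1})$, where $\ell^d\sqrt\rho=1/n$. Distinct $x,z\in\Gamma$ satisfy
$$(x_1-z_1)^2+\rho|x'-z'|^2\ge\sigma,\qquad\text{where }\sigma=\rho\ell^2=\rho^{1-1/d}\epsilon.\tag{7}$$
Let $A$ consist of the points of $\Gamma\cap[-\frac12,\frac12]^d$ that lie in slabs, so that $|A|/n\to1/4$. Let $Q$ be uniform on $A$. The hard design will be
$$P_\mu=(1-p)Q+p\mu,\qquad p=\kappa\epsilon,$$
for a probability measure $\mu$ on $\Gamma$ that we find in §3.4.

### 3.2 Converting signal into a better fit to the noise

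Define the *defect* of a triple $(\phi_1,\phi_2,\Phi)$ to be
$$D=|\phi_1-\phi_2-f|+|\phi_1+\phi_2-\Phi|.$$
A uniformly small defect forces both convex parts to bend between the slabs. This curvature can be moved into the slabs cheaply.

**Lemma 3.** *Let $\phi_1,\phi_2,\Phi$ be convex, with $\Phi$ being $L$-Lipschitz and $D\le\beta/4$ on $\Omega$. For any $w:A\to[0,\sigma]$, there is a difference $h$ of convex $(L/2+C\rho)$-Lipschitz functions such that $|h|\le1$ on $\Omega$ and*
$$h=\phi_1-\phi_2+\theta w\quad\text{on }A.$$

*Proof.* The hypothesis implies $|\phi_k-\Phi/2|\le\beta$ for $k=1,2$. Fix $x\in A$ and a subgradient $a$ of $\phi_k$ at $x$. Evaluating $\phi_k$ at $x+\operatorname{sign}(a)/2$ gives
$$\|a\|_1\le L/2+4\beta.$$

Let $B(z)=\phi_k(z)-\phi_k(x)-\langle a,z-x\rangle\ge0$. Suppose $z\in A$ lies in another slab, and let $z^0$ be the first point of the segment $[x,z]$ in a slab other than that of $x$. Then $f$ vanishes at $x$ and $z^0$, and takes both values $\pm\beta$ between them.

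At a point where $f=-\beta$, convexity of $\phi_2$ puts $\phi_1$ at least $\beta/2$ below its chord over $[x,z^0]$. At a point where $f=\beta$, the same holds for $\phi_2$. Since $B\ge0$, we get $B(z^0)\ge\beta/2$. As $|z^0_1-x_1|\le\rho$, convexity gives
$$B(z)\ge\tfrac12\theta\rho\,|z_1-x_1|.\tag{8}$$

On slab $j$, define $q(x)=(x_1-j\rho)^2+\rho|x'|^2$. Put $u_1=\theta(q+w)$, $u_2=\theta q$, and
$$g_{k,x}(z)=\phi_k(x)+u_k(x)+\langle a+\theta\nabla q(x),z-x\rangle.$$
We claim that $g_{k,x}(z)\le\phi_k(z)+u_k(z)$ for all $z\in A$. Within a slab, this follows from (7). Across slabs, $|z_1-x_1|\ge3\rho/4$, and so
$$q(z)-q(x)-\langle\nabla q(x),z-x\rangle-\sigma\ge-\frac{\rho^2}{64}-\frac\rho4|z_1-x_1|-\sigma\ge-\frac\rho2|z_1-x_1|.$$
The claim then follows from (8).

Set $\tilde\phi_k=\max\{\Phi/2-\beta,\ \max_{x\in A}g_{k,x}\}$. This is convex and equals $\phi_k+u_k$ on $A$. Since $u_k$ and $\|\nabla q\|_1$ are at most $C\rho$ on $A$, it is $(L/2+C\rho)$-Lipschitz and within $C\rho$ of $\Phi/2$ on $\Omega$. Take $h=\tilde\phi_1-\tilde\phi_2$. ∎

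### 3.3 Moving a fit between samples

Label each observation *common* or *rare* according to whether it was drawn from $Q$ or $\mu$. For $x\in A$, let $N_x$ count the common observations at $x$, and let $S_x$ be the sum of their noise terms. The law of $(N,S)$ does not depend on $\mu$. Write $\nu_S(g)=\frac1n\sum_xS_xg(x)$.

Put $L_0=\sqrt{\kappa/\epsilon}$. Let $\mathcal P$ be the set of pairs of convex $L_0$-Lipschitz functions on $\Omega$ with $\phi_2(0)=0$ and $\|\phi_1-\phi_2\|_Q^2\le p$. The following lemma is proved in Appx. B.

**Lemma 4.** *Whp, $\sum_xN_x^2\le Cn$ and $\sum_x(S_x)_+\ge cn$. Further, there is a set $\mathcal S\subset\mathbb R^A$, independent of $\mu$ and containing $S$ whp, with the following property. For all $S',S''\in\mathcal S$ and $(\phi_1,\phi_2)\in\mathcal P$, some $(\psi_1,\psi_2)\in\mathcal P$ satisfies*
$$\max_k\|\psi_k-\phi_k\|_\infty\le\delta,\qquad\nu_{S''}(\psi_1-\psi_2)\ge\nu_{S'}(\phi_1-\phi_2)-p.$$

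Call a sample from $P_\mu$ *typical* if it has at most $2pn$ rare observations and lies in the events of Lemma 2 (with $\tau=1$), Proposition 1 and Lemma 4. Samples are typical whp, uniformly in $\mu$.

Define $w_S$ on $\Gamma$ to be $\sigma$ on $\{x\in A:S_x>0\}$ and zero elsewhere. For a typical sample,
$$|\nu(g)-\nu_S(g)|\le\sqrt{2p}\,\|g\|_n,\qquad\frac1n\sum_xN_x|g(x)|\le C\|g\|_Q,\qquad\nu_S(w_S)\ge c\sigma.\tag{9}$$
The first two bounds follow from Cauchy–Schwarz. Call a fit *accurate* if $\|\hat f-f\|_{P_\mu}^2\le\eta\epsilon$.

**Lemma 5.** *For small enough $\eta$, every accurate fit on a typical sample satisfies*
$$(\phi_1,\phi_2)\in\mathcal P,\qquad e^2\le Cp,\qquad2\nu_S(\hat f)\ge\bar\lambda L-Cp,\qquad\int D\,d\mu\le\delta.$$

*Proof.* Since $f=0$ on $A$, we have $\|\hat f\|_Q^2\le2\eta\epsilon$. By (7), adding and subtracting $x_1^2+\rho|x'|^2$ shows that $(w_S,4d)$ is feasible. By (3), $\|y-\hat f\|_n\le2$. So (2) and (9) give
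$$4d\lambda\ge2\sigma\big(c-C\|\hat f\|_Q-2\sqrt{2p}\big)\ge c\sigma.$$
On the other hand, (3) gives $\lambda L\le2\nu_S(\hat f)+8p\le C\sqrt{\eta\epsilon}$. Hence $L\le C_\rho\sqrt{\eta/\epsilon}$, which proves the first claim for small $\eta$.

As $L_0^2\epsilon^2=p$, Lemma 2 gives $e^2\le Cp$. Since $\|f\|_n^2\le2p$, the third claim follows from (5) and (9).

Finally, $\phi_1+\phi_2-\Phi$ vanishes on the sample, so Lemma 2 bounds its $L^2(P_\mu)$ norm by $CL\epsilon$. Thus $\int D\,d\mu\le p^{-1/2}\|D\|_{P_\mu}\le C_\rho\sqrt{\eta/\kappa}\le\delta$. ∎

### 3.4 Proof of Theorem 1

It suffices to find one $\mu$ for which no typical sample admits an accurate fit. Suppose there is none. For each $\mu$, choose such a sample and fit, and let $D^\mu\in\mathbb R^\Gamma$ be the defect.

Some finite convex combination of the $D^\mu$ is below $2\delta$ at every point of $\Gamma$. Otherwise, their convex hull could be separated from the open orthant $(-\infty,2\delta)^\Gamma$. The separating functional, once normalised, would be a probability measure $\mu_*$ with $\int D^\mu d\mu_*\ge2\delta$ for every $\mu$. Taking $\mu=\mu_*$ contradicts Lemma 5.

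Among the fits in this combination, take one with the least $\bar\lambda$ as the reference. From now on, $\mu,S,\bar\lambda,e$ and $\|\cdot\|_n$ refer to it. Use Lemma 4 to move each pair $(\phi_1,\phi_2)$ to the reference sample, leaving its $\Phi$ and $L$ unchanged. Then average with the weights of the combination.

This produces $(\psi_1,\psi_2)\in\mathcal P$, a number $\bar L\le L_0$, and a convex $\bar L$-Lipschitz function $\Psi$, with
$$2\nu_S(\psi_1-\psi_2)\ge\bar\lambda\bar L-Cp.$$
The defect of $(\psi_1,\psi_2,\Psi)$ is at most $6\delta$ on $\Gamma$, and it is $(5L_0+1)$-Lipschitz. Since $L_0\ell=\sqrt\kappa\,\rho^{-1/(2d)}$, for small $\kappa$ it is at most $7\delta=\beta/4$ on all of $\Omega$.

Apply Lemma 3 with $w=w_S$. The pair $(h,\bar L+C\rho)$ is feasible, and $\|h\|_{P_\mu}^2\le Cp$. By Lemma 2, also $\|h\|_n^2\le Cp$. Now (9) and (6) give
$$\bar\lambda\bar L-Cp+c\sigma\le2\nu_S(h)\le\bar\lambda(\bar L+C\rho)+Cp.$$
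Cancelling $\bar\lambda\bar L$ and using $\bar\lambda\le C_0\epsilon$, we obtain
$$c\rho^{1-1/d}\le C\rho+C\kappa.$$
This is false once $\rho$, and then $\kappa$, are small enough. ∎

## 4 Analysis for the Uniform Design

In this section $P$ is uniform on $\Omega$. Fix any $a_0>0$, on which constants may now depend.

**Theorem 2.** *For each large $n$ there is a function $f(x)=-\frac12(t-|x_1-s|)_+$, with $\|f\|\le1$, for which the following holds whp. Every fit at every $\lambda>0$ satisfies*
$$\|\hat f-f\|_n^2\ge c\,n^{-12/(5d)}(\log n)^{-10}.$$
*Every fit with $\lambda\ge a_0n^{-2/d}$ satisfies the same bound for $\|\hat f-f\|_P^2$. If $a_0$ is small enough, all remaining fits have $\|\hat f-f\|_n\ge c$.*

Put $m=\lceil\log_2n\rceil$, and choose $t\sim\epsilon^{2/5}m^{-3}$ so that $M=1/(2t)$ is an integer. Cut $\Omega$ into $M$ slabs $|x_1-s_j|\le2t$. Whp each slab holds at most $Cnt$ sample points. The candidate targets are
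$$f_j(x)=\tfrac12|x_1-s_j|-\tfrac12\max(|x_1-s_j|,t).$$
We run all $M$ regression problems on the same covariates and noise.

### 4.1 Accurate fits have moderate slopes

**Lemma 6.** *Let $R\subset\Omega$ be an axis-parallel box with sides $l_1,\dots,l_d$ and $k=nP(R)\ge n^{1/10}$. With probability at least $1-Ce^{-ck}$, some smooth $\omega$ supported in $R$ satisfies*
$$|\omega|\le k^{-2/d},\qquad|\partial_\alpha\partial_{\alpha'}\omega|\le\frac{C}{l_\alpha l_{\alpha'}},\qquad n\nu(\omega)\ge ck^{1-2/d}.$$

*Proof.* Divide each side of $R$ into $\lceil k^{1/d}\rceil$ equal parts. In each cell place a rescaled copy of a fixed bump, of height $k^{-2/d}$, signed to correlate nonnegatively with the noise. Condition on the number of points in $R$, which lies in $[k/2,2k]$ with the required probability. With probability at least $c$, a given cell contains exactly one point, at which the bump has at least half its height. So $k^{2/d}n\nu(\omega)$ has mean at least $ck$, and the bounded differences inequality finishes the proof. ∎

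In this section, call a fit for $f_j$ *accurate* if $\|\hat f-f_j\|_n^2\le t^3/m$, or if $\lambda\ge a_0\epsilon$ and $\|\hat f-f_j\|_P^2\le t^3/m$.

**Lemma 7.** *Whp, for all $j$, every fit has $\lambda\ge c\epsilon$ or $e\ge c$, with $c$ independent of $a_0$. Moreover, every accurate fit satisfies*
$$\|\hat f-f_j\|_n^2+\|\hat f-f_j\|_P^2\le Ct^3/m,\qquad Lt\le Cm^{-8}.\tag{10}$$

*Proof.* Lemma 6 with $R=\Omega$ gives a feasible pair $(\omega,C)$. By (2), $C\lambda\ge(c-e)\epsilon$, which is the first claim. In particular, accurate fits have $\lambda\ge c\epsilon$.

By (3), $\lambda L\le2\nu(\hat f)+\|f_j\|_n^2\le2e+Ct^2$. Hence $(L+1)\epsilon\le C(e+t^2)$. Lemma 2 with a small $\tau$ now shows that $e+t^2$ and $\|\hat f-f_j\|_P+t^2$ are within constant factors of each other. This gives the first bound in (10), and then $Lt\le Ct^{5/2}/(\epsilon\sqrt m)\le Cm^{-8}$. ∎

### 4.2 Improving a fit inside its slab

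**Lemma 8.** *Put $\Theta=1/(6m^2t)$. Whp, for every $j$ and every accurate fit for $f_j$, there is a $Cm$-Lipschitz function $v$, supported in the interior of slab $j$, such that*
$$|v|\le t,\qquad\phi_1+v+\Theta|x'|^2\text{ is convex},\qquad\nu(v)\ge c\,\epsilon\,m^{-2+2/d}.$$

*Proof.* Put $\gamma=t/12$ and $K=nt(mt)^{d-1}=n^{1/5+o(1)}$.

*Step 1: the convex part bends mainly across the slab.* For $z=(s_j,z')$, let
$$\Delta_\alpha(r)=\phi_1(z+r\mathbf e_\alpha)+\phi_1(z-r\mathbf e_\alpha)-2\phi_1(z).$$
Call $z$ *good* if $\Delta_1(t)\ge\gamma$ and $\Delta_\alpha(m^3t)\le\gamma$ for all $\alpha\ge2$.

The integral of $\Delta_\alpha(m^3t)$ over $z_\alpha$ is at most $2L(m^3t)^2\le Ct/m^2$. So the second condition fails on a set of $z'$ of measure $O(m^{-2})$.

For the first condition, integrate along $z+s\mathbf e_1$, $|s|\le t$, against $\chi(s)=|s|-t/2$. This functional vanishes on affine functions and is nonnegative on convex ones. We have $\int\chi f_j=t^3/12$, $\int|\chi|=t^2/2$ and $\int\chi^2=t^3/6$. If $\Delta_1(t)<\gamma$, then $\int\chi\hat f\le\int\chi\phi_1\le t^3/24$, and so $\int(\hat f-f_j)^2\ge t^3/96$. By (10), this happens on a set of $z'$ of measure $O(1/m)$.

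Pack $[-1,1]^{d-1}$ with a fixed grid of cubes of half-width $mt$. At least $c(mt)^{1-d}$ of them contain the $z'$ of a good point. We construct $v$ separately over each such cube.

*Step 2: normalisation.* Fix such a cube and a good point $z$. Let $r_i=t(1+i/m)$. Since $\Delta_1(2t)/\Delta_1(t)\le48L\le2^m$, some $0\le i<m$ has $\Delta_1(r_{i+1})\le2\Delta_1(r_i)$. Put $r=r_i$ and $H=\Delta_1(r)\ge\gamma$. Let $B$ be the product of $[s_j-r,s_j+r]$ with the cube.

Let $\phi_0$ be $\phi_1$ minus a supporting affine function at $z$. Then $0\le\phi_0\le2H$ on the cross-polytope with vertices $z\pm r_{i+1}\mathbf e_1$ and $z\pm m^3t\,\mathbf e_\alpha$, $\alpha\ge2$. This polytope still contains $B$ after shrinking about $z$ by the factor $1-1/(4m)$. So on $B$, the slopes of $\phi_0$ are at most $8mH/t$ in the first coordinate and $8mH/(m^3t)$ in the others.

Let $u$ be $(\gamma/H)\phi_0$ minus the affine function of $x_1$ that makes $u(z\pm r\mathbf e_1)=0$. Then $u(z)=-\gamma/2$, both $u$ and $\phi_1-u$ are convex, and on $B$,
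$$|\partial_1u|\le m,\qquad|\partial_\alpha u|\le m^{-2}\quad(\alpha\ge2).\tag{11}$$
Let $\zeta\in[-1,1]^d$ be rescaled coordinates on $B$. By (11), $u$ varies by at most $\gamma/100$ when $\zeta_1$ is held fixed. Convexity along the line through $z$ then gives
$$-1.01\gamma\le u\le-\tfrac\gamma2(1-|\zeta_1|)+0.01\gamma,$$
with $u\ge-0.01\gamma$ when $|\zeta_1|=1$.

*Step 3: modification.* Let $q=\gamma(-\frac14+\frac18\zeta_1^2-|\zeta'|^2)$. The preceding bounds show that $q<u$ on $\partial B$, and that $q-u\ge\gamma/20$ when $|\zeta|\le1/4$.

The latter region contains the central box with half-widths $t/8,\ mt/(8d),\dots,mt/(8d)$. Apply Lemma 6 to that box and multiply the result by $c\gamma$. We obtain $\omega$ with $|\omega|\le\gamma/20$, with Hessian of norm at most $\gamma/4$ in the coordinates $\zeta$, and with
$$n\nu(\omega)\ge ctK^{1-2/d}.\tag{12}$$
On $B$, set $v=(q+\omega-u)_+=(q-u)_++\omega$. It vanishes near $\partial B$, is $Cm$-Lipschitz, and is at most $t$.

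The function $\Theta|x'|^2$ equals $2\gamma|\zeta'|^2$ up to an affine term, so adding it makes $q+\omega$ convex. Therefore
$$\phi_1+v+\Theta|x'|^2=(\phi_1-u)+\max(u,q+\omega)+\Theta|x'|^2$$
is convex on $B$. Set $v=0$ outside the chosen boxes. Convexity is a local property, so it holds everywhere.

*Step 4: the term $(q-u)_+$ costs little.* Cut $B$ along $x_1$ into $m^2$ equal slices. Whp each contains at most $CK/m^2$ sample points. By (11), when a slice is rescaled to $\Omega$, the function $u$ becomes $(Ct/m)$-Lipschitz.

Condition on the covariates, and apply Lemma 1 to each slice with $b=t$ and $T_i(s)=(q(X_i)-s)_+$. Here $T_i(0)=0$ because $q<0$. Summing over slices,
$$\Big|\sum_{X_i\in B}\xi_i(q-u)_+(X_i)\Big|\le Ct\,m^{-1+4/d}K^{1-2/d}+Ct\,m^{3/2}\sqrt K=o(tK^{1-2/d}).$$
The box $B$ and the function $q$ depend only on the slab, the cube and $r$. There are $o(n)$ choices of these and of a slice. A union bound therefore makes this estimate and (12) hold for all fits at once.

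Summing over the chosen boxes gives
$$\nu(v)\ge c(mt)^{1-d}\,tK^{1-2/d}/n=c\,\epsilon\,m^{-2+2/d}.\qquad∎$$

### 4.3 Proof of Theorem 2

For a single fit, the added curvature $\Theta$ costs far more than the gain in Lemma 8. However, modifications in disjoint slabs can share one copy of it.

Work on the events above, and let $J$ be the set of $j$ for which an accurate fit exists. Suppose $|J|\ge Mm^{-1/d}$. For each $j\in J$, choose an accurate fit $\hat f^j=\phi_1^j-\phi_2^j$, with slope bound $L^j$ and modification $v^j$. Define
$$\psi_1=\frac1{|J|}\Big(\sum_{j\in J}(\phi_1^j+v^j)+\Theta|x'|^2\Big),\qquad\psi_2=\frac1{|J|}\Big(\sum_{j\in J}\phi_2^j+\Theta|x'|^2\Big).$$
Near any point, at most one $v^j$ is nonzero. So both functions are convex, and $\sum_jv^j$ is $Cm$-Lipschitz.

To bound their subgradients, suppose $\psi$ and $\psi+v$ are convex and $v$ is $\Lambda$-Lipschitz. A subgradient of $\psi$ at $x$ is also a subgradient of $\psi+v+\Lambda\|\cdot-x\|_\infty$. By the sum rule, it is within $\ell_1$-distance $\Lambda$ of a subgradient of $\psi+v$.

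Apply this to the averaged subgradients from (1). Writing $\bar L$ for the mean of the $L^j$, we find that $h=\psi_1-\psi_2$ is feasible with
$$L'=\bar L+C(\Theta+m)/|J|\le\bar L+Cm^{-2+1/d}.$$

By (10), the in-sample errors are at most $Ct^3$, as are $\|\hat f^j\|_n^2$ and $\|h\|_n^2$. Let $\bar\lambda$ be the least of the truncated weights. Average (5) over $J$, and apply (6) to the fit that attains $\bar\lambda$:
$$\bar\lambda\bar L-Ct^3+c\,\epsilon\,m^{-2+2/d}\le2\nu(h)\le\bar\lambda\bar L+C\epsilon\,m^{-2+1/d}+Ct^3.$$
Since $t^3\le\epsilon^{6/5}$, this is impossible for large $n$.

Thus $|J|<Mm^{-1/d}$ whp, and so some deterministic $j$ has $\Pr(j\in J)=o(1)$. Take $f=f_j$. The first two claims follow because $t^3/m\asymp n^{-12/(5d)}(\log n)^{-10}$. The last is the first claim of Lemma 7. ∎

## 5 Discussion

**On suboptimality.** Siahkamari et al. put the method's gap to the minimax rate at $n^{O(1/d^2)}$. By Theorem 1, the gap is at least of order $n^{2(d-4)/(d(d+4))}$ under any tuning. To guarantee error $r$, the method needs order $r^{-d/2}$ samples, whereas $r^{-(d+4)/4}$ suffice. For large $d$ the exponent is nearly doubled. Closing this gap requires changing the program itself, for example by limiting the number of hyperplanes, as those authors suggest.

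**What remains open.** The design in Theorem 1 is discrete, depends on $n$, and is not explicit. For uniform covariates, the exponent in Theorem 2 does not match that of Proposition 2, and minimax optimality for $d=5,6$ is undecided. Under that design we have also not bounded the out-of-sample error when $\lambda=o(n^{-2/d})$. Finally, all our results concern the squared training loss and $d\ge5$.

## References

- G. Balázs, A. György and C. Szepesvári (2015). Near-optimal max-affine estimators for convex regression. *AISTATS*.
- L. Birgé and P. Massart (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.
- J. Blanchet, P. Glynn, J. Yan and Z. Zhou (2019). Multivariate distributionally robust convex regression under absolute error loss. *NeurIPS*.
- E. M. Bronshtein (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Z. Cheng and Z. Zhang (2026). On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956.
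- L. Györfi, M. Kohler, A. Krzyżak and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- G. Kur, F. Gao, A. Guntuboyina and B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.*; arXiv:2006.02044.
- G. Kur, E. Putterman and A. Rakhlin (2023). On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*.
- G. Kur and A. Rakhlin (2021). On the minimal error of empirical risk minimization. arXiv:2102.12066.
- R. Pathak and C. Ma (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.
- A. Siahkamari, A. Gangrade, B. Kulis and V. Saligrama (2020). Piecewise linear regression via a difference of convex functions. *ICML*.
- M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- X. Wang (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
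- Y. Zhang, M. Wainwright and M. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*; arXiv:1503.03188.

## Appendix A: Proofs Omitted from §2

*Proof of Lemma 1.* Separating out $u(0)$, the class has sup-norm entropy at most $C(\Lambda/s)^{d/2}+\log(1+4b/s)$ at scale $s$. Composition with the $T_i$ does not increase this. Dudley's bound, truncated at $s_0=\Lambda k^{-2/d}$, bounds the expected supremum by
$$Cks_0+C\sqrt k\int_{s_0}^\infty(\Lambda/s)^{d/4}\,ds+Cb\sqrt k\le C\Lambda k^{1-2/d}+Cb\sqrt k.$$
Changing one $\xi_i$ changes the supremum by at most $2b$. Apply the bounded differences inequality. ∎

*Proof of Lemma 2.* By scaling, take $\Lambda=1$, so that $g$ oscillates by at most $4$. If $\sup|g|>8$, the two norms are within a factor of two of each other. So assume $|g|\le8$.

Let $s_0=\tau\epsilon/2$, and let $s$ range over $s_0,2s_0,4s_0,\dots$ up to $8$. Thresholding the members of an $(s/4)$-net at absolute value $3s/4$ gives $\exp(Cs^{-d/2})$ fixed sets. For every $g$, one of these sets $E$ satisfies
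$$\{|g|\ge s\}\subset E\subset\{|g|\ge s/2\}.$$
Fix $b\ge1$ and put $H_s=Cs^{-d/2}+\log n$. By Chernoff's bound, whp all these sets satisfy
$$P(E)\le2P_n(E)+\frac{2H_s}n,\qquad P_n(E)\le\exp(b)P(E)+\frac{H_s}{bn}.$$
Pointwise, we have
$$g^2\le s_0^2+4\sum_ss^2\mathbf 1\{|g|\ge s\},\qquad\sum_ss^2\mathbf 1\{|g|\ge s/2\}\le6g^2.$$
Since $d\ge5$, also $\sum_ss^2H_s/n\le C_\tau\epsilon^2$. Combining these bounds,
$$\|g\|_P^2\le48\|g\|_n^2+C_\tau\epsilon^2,\qquad\|g\|_n^2\le24\exp(b)\|g\|_P^2+\Big(\frac{\tau^2}4+\frac{C_\tau}b\Big)\epsilon^2.$$
Take $\tau=1$ for the first claim, and $b$ large for the second. ∎

## Appendix B: Proof of Lemma 4

First let the sample size be Poisson with mean $n$. It equals $n$ with probability at least $1/(3\sqrt n)$. So an event of probability $o(n^{-1/2})$ in this model has probability $o(1)$ in the original one.

The pairs $(N_x,S_x)$ are now i.i.d., and $\mathbb EN_x\to4$. Moreover, $\mathbb E(S_x)_+\ge\Pr(N_x=1)\,\mathbb E(\xi_1)_+\ge c$. By Chebyshev's inequality, the two bounds on sums fail with probability $O(1/n)$.

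The functions in $\mathcal P$ are bounded by $CL_0$. By Bronshtein's theorem, $\mathcal P$ can be partitioned into
$$\exp\big(C(L_0/\delta)^{d/2}\big)=\exp(O(\sqrt n))$$
cells of sup-norm diameter at most $\delta$. For each cell, let $Z(S)$ be the supremum of $\nu_S(\phi_1-\phi_2)$ over that cell. This is a convex function of $S$ with Euclidean Lipschitz constant at most $\sqrt{|A|p}/n\le\sqrt{p/n}$.

We use the following inequality of Talagrand (1995). A convex, Euclidean $1$-Lipschitz function of independent variables in $[0,1]$ differs from its median by more than $u$ with probability at most $4\exp(-u^2/4)$.

Condition on $\max_x|S_x|\le\log n$, which preserves independence. Each $Z$ is then within $p/3$ of its conditional median, except with probability $4\exp(-cnp/\log^2n)$. Since $np=\kappa n^{1-2/d}\ge\kappa n^{3/5}$, the union over all cells has probability $o(n^{-1/2})$.

Let $\mathcal S$ be the set of vectors at which every $Z$ is within $p/3$ of its median. In the original model $\max_xN_x\le\log n$ whp, so $S\in\mathcal S$ whp.

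Finally, take $S',S''\in\mathcal S$ and the cell containing $(\phi_1,\phi_2)$. Then $Z(S'')\ge Z(S')-2p/3$. Any pair in this cell that comes within $p/3$ of $Z(S'')$ has the required properties. ∎
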